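\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sign}{sign}

\title{Distributed Source Coding for Regression at Zero Rate:\\ Optimal Generalization Error and Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder that holds $n$ covariates has to learn a regression function from a coded version of the responses. Wei, Dupraz and Mary showed that any positive coding rate makes the excess generalization error vanish. This article determines the minimax excess error in terms of the total message length $B$, in nats. For parametric regression with bounded features and coefficients, noise variance $\sigma^2$ and $n=B^{a+o(1)}$, the error is asymptotically $\kappa(a)\sigma^2/(2B)$ for all but countably many $a>1$. The function $\kappa$ is defined by the moments of the model, and it drops at $B=\sqrt n$ in every model with at least two parameters. At finite block-length, the error has order $e^{-2B/k}+1/n+\min\{1/B,n^{-\alpha}\}$ for all $n$ and $B\ge1$, where $k$ is the number of parameters and $\alpha$ is a rational exponent of the model. With unlimited samples, an excess error $\delta$ therefore costs either $\frac k2\log(1/\delta)+O(1)$ nats or order $1/\delta$ nats. For twice differentiable regression functions, the error has order $\min\{n,B\}^{-4/5}$. The converses hold for arbitrary block encoders.
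\end{abstract}

\section{Introduction}

\subsection{Context and problem}
When data are transmitted for the purpose of learning, the relevant cost is the message length needed to reach a given prediction quality. We study this cost for the regression model $X=f(Y)+N$, where $N$ is Gaussian with variance $\sigma^2$. As in the Wyner--Ziv problem \cite{wz}, an encoder observes $n$ samples of $X$, and only the decoder observes the corresponding samples of $Y$. The decoder has to infer $f$.

Wei, Dupraz and Mary \cite[Theorems 1 and 2]{wei} proved that the generalization error can be driven to its minimum $\sigma^2$ at any rate $R>0$, for both parametric and kernel regression. The cost of regression is thus hidden at the point $R=0$. How small can the error be if the whole message has $B$ nats, where $B$ may be much smaller than $n$?

In this regime the encoder has far more samples than it can describe. It can use them to learn the distribution of $X$, and hence the moments of $f(Y)$, which are cheap to transmit. We determine how much this helps, and how well the rest of the message can resolve what the moments leave open.

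\subsection{Related works}
Raginsky \cite{raginsky} bounded the generalization error of learning from compressed responses by a conditional distortion-rate function. The works \cite{wei,weipoly} removed this term for regression. They consider a fixed positive rate, and their only lower bound is $\sigma^2$. Achievable errors for estimation from spherical codes appear in \cite{kr}. Multiterminal estimation goes back to \cite{zb}. The survey \cite{ha} includes zero-rate estimation from marginal types in regular finite-alphabet models, where the squared error has order $1/n$.

The closest sharp results concern correlation estimation. Hadar and Shayevitz \cite{hs} and Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} showed that the minimax squared error for the correlation of a standard Gaussian pair is $(1+o(1))/(2B)$ with $B$ nats and unlimited samples. In that problem the law of the encoder's data does not depend on the parameter. Orders of convergence have also been studied for covariance matrices \cite{rahmani,tanhan} and for a joint density at a point \cite{liu}.

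Several of our tools have precedents. Belkin and Sinha \cite{bs} combined Hilbert's basis theorem with real algebraic geometry to learn distributions from finitely many moments. Moment methods are used for Gaussian mixtures in \cite{wy} and for uncoupled regression in \cite{rw}. Reducing a local problem to one near independence by common randomness is an idea of \cite{hlps}. Hypercontractivity and transportation inequalities were applied to distributed testing in \cite{st} and \cite{hlps2}, respectively. Lemma~\ref{lem:structure} uses an energy increment argument in the manner of Frieze and Kannan \cite{fk}, and it is related in spirit to Eldan's mixture decompositions \cite{eldan}.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:sharp}, gives the exact constant in front of $1/B$ when $B$ is a power of $n$. One nat is worth two uncoded samples, spent on separating parameters that the responses alone cannot separate. The converse rests on two lemmas. The first turns a local regression problem into a bilinear model in which the law of the encoder's input does not depend on the parameter. The second shows that in this model an arbitrary message acts like a mixture of mean shifts of squared length at most $(2+o(1))B$.

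Theorems~\ref{thm:par} and~\ref{thm:np} then give matching upper and lower bounds for every $n$ and $B$, in the parametric and non-parametric cases.

These are worst-case results, and they need bounds on the features and on the regression function that the consistency statements of \cite{wei} do not. The code may depend on $\sigma$ and on the law of $Y$. Section~\ref{sec:comparison} explains why consistency holds for any $B\to\infty$ without the bounds.

Sections~\ref{sec:model} and~\ref{sec:code} present the models and the codes. Sections~\ref{sec:asym} and~\ref{sec:fbl} contain the asymptotic and finite block-length results, and Section~\ref{sec:ex} gives examples.

\section{Regression problem}\label{sec:model}

\subsection{Notation}
Logarithms are natural, and bold letters denote sequences of samples. The norm $\|\cdot\|$ is Euclidean, also for tensors. We write $\phi_\tau$ for the density of $\mathcal N(0,\tau)$, $\Phi$ for the standard normal distribution function, and $\gamma$ for the standard Gaussian measure on $\R^n$. Positive constants $c,C$ may depend on the model and on fixed auxiliary parameters, but not on $n$, $B$ or the unknown function. The relation $u\asymp v$ means $cv\le u\le Cv$.

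For a distribution $\pi$ on a Euclidean space, let $\theta\sim\pi$, let $\zeta$ be an independent standard Gaussian vector, and set
\[
\mmse(\pi,s)=\E\big\|\theta-\E[\theta\mid\sqrt s\,\theta+\zeta]\big\|^2,\qquad \mmse(\pi)=\mmse(\pi,1).
\]
This quantity is translation invariant and non-increasing in $s$. For a fixed number of atoms, it is continuous in $s$, the atoms and their weights.

\subsection{Source definitions}
The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, where
\begin{equation}
X=f(Y)+N,\qquad Y\sim P_Y,\qquad N\sim\mathcal N(0,\sigma^2),
\end{equation}
$\sigma>0$, and $N$ is independent of $Y$. The function $f$ is an unknown member of a class $\mathcal F$.

\subsection{Parametric regression}
Here $f=f_\beta=\beta^Th$, where $h$ is a bounded measurable map into $\R^k$. After a change of basis in the span of the features, we may assume $\E[h(Y)h(Y)^T]=I_k$. The parameter set is $\Theta=\{\beta:\|\beta\|\le L\}$, with $L>0$. The law $P_Y$ is arbitrary.

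The moment $m_j(\beta)=\E[f_\beta(Y)^j]$ is a homogeneous polynomial of degree $j$. By Hilbert's basis theorem, there is $J\ge2$ such that the polynomials $m_j(\beta)-m_j(\beta')$ with $j\le J$ generate the same ideal as those with all $j\ge1$. Define
\begin{equation}
\Delta(\beta,\beta')=\max_{1\le j\le J}|m_j(\beta)-m_j(\beta')|.
\end{equation}
Bounded variables are determined by their moments. Hence $\Delta(\beta,\beta')=0$ exactly when $f_\beta(Y)$ and $f_{\beta'}(Y)$ have the same law. By homogeneity,
\begin{equation}\label{eq:scale}
\Delta(t\beta,t\beta')\le\Delta(\beta,\beta'),\qquad 0\le t\le1 .
\end{equation}

Let $\omega(u)=\max\{\|\beta-\beta'\|:\beta,\beta'\in\Theta,\ \Delta(\beta,\beta')\le u\}$. This function is semialgebraic, bounded and non-decreasing. It is at least $cu$ near zero, because the $m_j$ are Lipschitz on $\Theta$. By (P1) in Appendix~\ref{app:prelim}, there is a rational $\alpha\in[0,1]$ such that
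\begin{equation}\label{eq:alpha}
\omega(u)\asymp u^\alpha,\qquad 0<u\le1 .
\end{equation}
By compactness, $\alpha>0$ if and only if the law of $f_\beta(Y)$ determines $\beta$.

\subsection{Non-parametric regression}
As in \cite[Theorem 2]{wei}, $Y$ has a positive, continuously differentiable density on a compact interval. The class $\mathcal F$ consists of the twice continuously differentiable functions with $|f|,|f'|,|f''|\le L$.

\section{Coding scheme for regression}\label{sec:code}

\subsection{Generalization error}
\begin{definition}
An $(n,B)$ code consists of an encoder that maps $\vec X$ to a message $M$ taking at most $e^B$ values, and a decoder that maps $(M,\vec Y)$ to a predictor $\hat f$. Both may use a shared random seed that is independent of the data.
\end{definition}

The generalization error is $G(\hat f)=\E[(\tilde X-\hat f(\tilde Y))^2\mid\hat f]$, where $(\tilde X,\tilde Y)$ is a fresh pair. It equals $\sigma^2+\|\hat f-f\|_{L^2(P_Y)}^2$.

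\begin{definition}
The minimax excess error is
\[
\err(n,B)=\inf_{(n,B)\text{ codes}}\ \sup_{f\in\mathcal F}\ \E[G(\hat f)]-\sigma^2 .
\]
\end{definition}

In the parametric case, projecting $\hat f$ on the span of the features can only help. We may therefore take $\hat f=f_{\hat\beta}$, with loss $\|\hat\beta-\beta\|^2$. All our converses allow the seed. Among our schemes, only that of Theorem~\ref{thm:sharp} uses it.

In all proofs we set $\sigma=1$, by dividing $X$, $f$ and $L$ by $\sigma$. This changes $\Delta$ by bounded factors, which affects neither $\alpha$ nor the one-sided limits of the function $\kappa$ defined below.

\subsection{Two elementary encoders}
The \emph{sign encoder} sends the signs of $n_1$ responses. The map
\[
\beta\longmapsto\E[\sign(X)h(Y)]=\E[(2\Phi(f_\beta(Y))-1)h(Y)]
\]
has Jacobian $2\E[\phi_1(f_\beta(Y))h(Y)h(Y)^T]\succeq cI_k$ on the convex set $\Theta$. Its inverse is therefore Lipschitz. Let $\beta^\circ\in\Theta$ have the image closest to $n_1^{-1}\sum_i\sign(X_i)h(Y_i)$. The summands are bounded, so
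\begin{equation}\label{eq:sign}
\E\|\beta^\circ-\beta\|^4\le C/n_1^2 .
\end{equation}

The \emph{moment encoder} computes, for $j\le J$, the average $\hat m_j$ of $\mathrm{He}_j(X_i)$ over $n'$ responses. Here $\mathrm{He}_j$ is the monic Hermite polynomial. Since $\E[\mathrm{He}_j(x+N)]=x^j$,
\begin{equation}\label{eq:mom}
\E\max_{j\le J}|\hat m_j-m_j(\beta)|^2\le C/n' .
\end{equation}
This bound survives clipping each $\hat m_j$ to the range of $m_j$ and rounding it to a multiple of $1/n'$. The resulting description takes $O(\log n')$ nats.

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Optimal generalization error}
This section concerns parametric regression. Suppose that $n$ is about $B^a$ and that the parameter is to be located within $\eps\asymp B^{-1/2}$. The encoder then knows the moments within about $\eps^a$. The next definition records the configurations of parameters that this knowledge does not separate.

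\begin{definition}
Let $a>1$. A finite tuple $(z_1,\dots,z_r)$ in $\R^k$ is \emph{$a$-hidden} if, along some sequence $\eps\downarrow0$, there are points $\beta_l(\eps)\in\Theta$ such that
\[
\frac{\beta_l(\eps)-\beta_1(\eps)}{\eps}\to z_l-z_1,\qquad
\Delta\big(\beta_l(\eps),\beta_1(\eps)\big)\le\eps^a,\qquad 1\le l\le r .
\]
Let $\kappa(a)$ be the supremum of $\mmse(\pi)$ over the distributions $\pi$ supported on an $a$-hidden tuple.
\end{definition}

The function $\kappa$ is non-increasing, with values in $[0,k]$. It thus has one-sided limits $\kappa(a\pm)$ and at most countably many discontinuities.

\begin{theorem}[Sharp constant]\label{thm:sharp}
Let $n,B\to\infty$ with $\log n/\log B\to a\in(1,\infty)$. Then
\[
\kappa(a+)\le\liminf\frac{2B}{\sigma^2}\err(n,B)\le\limsup\frac{2B}{\sigma^2}\err(n,B)\le\kappa(a-).
\]
In particular, at every continuity point $a$ of $\kappa$,
\[
\err(n,B)=\big(\kappa(a)+o(1)\big)\frac{\sigma^2}{2B}.
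\]
\end{theorem}

The first two values of $\kappa$ depend on the model only through one integer. Let $\mu=\E[h(Y)]$ and $d=\dim\mu^\perp$, so that $d=k-1$ if $\mu\ne0$ and $d=k$ otherwise. For $d\ge1$, put
\[
\kappa_d=\sup_{t>0}\ \mmse\big(\text{uniform law on the sphere of radius $t$ in }\R^d\big).
\]

\begin{corollary}[Transition at $B=\sqrt n$]\label{cor:steps}
If $d\ge1$, then $\kappa(a)=d$ for $1<a<2$, and $\kappa(a)=\kappa_d<d$ for $2<a<3$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
We prove achievability here. The converse is in Appendix~\ref{app:converse}.

Fix $\eta\in(0,1/4)$, $a'\in(1,a)$, $\lambda\ge1$ and $\nu\in(0,1)$. We use three disjoint blocks of samples, of sizes
\[
n_1=\lfloor\eta B\rfloor,\qquad n_2=\lfloor n/2\rfloor,\qquad n_3=\lfloor2(1-2\eta)B/\eta\rfloor .
\]
They fit because $B=o(n)$. Put $\eps^2=(1+\eta)/(\eta n_3)$, so that $2B\eps^2\to(1+\eta)/(1-2\eta)$. All estimates below are uniform in $\beta\in\Theta$.

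\subsubsection{Localization}
The sign encoder is applied to the first block and the moment encoder to the second. The decoder forms
\[
\mathcal C=\Big\{\beta'\in\Theta:\ \|\beta'-\beta^\circ\|\le\lambda\eps,\ \ \max_{j\le J}|m_j(\beta')-\hat m_j|\le\eps^{a'}/2\Big\}.
\]
Let $F$ be the event $\|\beta-\beta^\circ\|\le\lambda\eps$. Since $n^{-1/2}=o(\eps^{a'})$, \eqref{eq:mom} shows that $F\cap\{\beta\notin\mathcal C\}$ has vanishing probability.

\subsubsection{Gaussian test channel}
On the third block, let $U_i=\sqrt\eta\,X_i+N_i'$, with independent standard Gaussian $N_i'$. We convey $\vec U$ by (P2), with $\lceil e^{(1-2\eta)B}\rceil$ messages and the decoder density
\[
q(\vec u)=\prod_i\phi_{1+\eta}\big(u_i-\sqrt\eta\,f_{\beta^\circ}(Y_i)\big).
\]
Condition on the first two blocks, and suppose that $F$ holds. Then $\log[p(\vec U|\vec X)/q(\vec U)]$ is a sum of $n_3$ independent terms with bounded variance and mean $\frac12\log(1+\eta)+O(\eps^2)$. Since $\log(1+\eta)<\eta$, the decoder recovers $\vec U$ with probability tending to one. The three messages together take at most $B$ nats for large $B$.

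The decoder computes
\[
\tilde\beta=\beta^\circ+\frac1{n_3}\sum_ih(Y_i)\big(U_i/\sqrt\eta-f_{\beta^\circ}(Y_i)\big).
\]
Let $\hat\Sigma=n_3^{-1}\sum_ih(Y_i)h(Y_i)^T$. With the true $\vec U$, the vector $(\tilde\beta-\beta)/\eps$ has the law of $(I_k-\hat\Sigma)(\beta^\circ-\beta)/\eps+\hat\Sigma^{1/2}\zeta$. On $F$, it converges in law to the standard Gaussian vector $\zeta$, uniformly in $\beta^\circ$.

\subsubsection{Estimation}
If $\mathcal C$ is empty, the decoder outputs $\beta^\circ$. Otherwise it takes a maximal $\nu$-separated subset $\Gamma$ of $(\mathcal C-\beta^\circ)/\eps$, which has at most $(1+2\lambda/\nu)^k$ points. Let $\pi$ maximize $\mmse(\pi)$ among the laws on $\Gamma$, and let $g_\pi(x)=\E[\theta\mid\theta+\zeta=x]$. By the minimax theorem, the risk of $g_\pi$ is at most $\mmse(\pi)$ at every point of $\Gamma$. Moreover $\|g_\pi\|\le\lambda$, and $g_\pi$ is $\lambda^2$-Lipschitz because its Jacobian is the posterior covariance. The output is
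\[
\hat\beta=\beta^\circ+\eps\,g_\pi\big((\tilde\beta-\beta^\circ)/\eps\big).
\]

Any two points of $\mathcal C$ satisfy $\Delta\le\eps^{a'}$. Every subsequential limit of the sets $\Gamma$ is therefore $a'$-hidden. By compactness, $\mmse(\pi)\le\kappa(a')+o(1)$, uniformly over all possible $\Gamma$.

On $F$ the loss is at most $4\lambda^2\eps^2$, so events of vanishing probability contribute $o(\eps^2)$. If $\beta\in\mathcal C$, then $(\beta-\beta^\circ)/\eps$ is within $\nu$ of $\Gamma$. The conditional risk is then at most $\eps^2(\kappa(a')+C_\lambda\nu+o(1))$. Outside $F$ the loss is at most $4\|\beta-\beta^\circ\|^2$, which contributes at most $C_\eta\eps^2/\lambda^2$ by \eqref{eq:sign}. Hence
\[
\limsup2B\,\err(n,B)\le\frac{1+\eta}{1-2\eta}\Big(\kappa(a')+C_\lambda\nu+\frac{C_\eta}{\lambda^2}\Big).
\]
Letting $\nu\to0$, $\lambda\to\infty$, $\eta\to0$ and $a'\uparrow a$, in this order, proves the upper bound.

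\subsection{Comparison with existing works}\label{sec:comparison}
For orthonormal features, least squares after the test channel of \cite{wei} has excess error about $k\sigma^2/(n(1-e^{-2R}))$. Formally putting $R=B/n\to0$ gives $k\sigma^2/(2B)$. Theorem~\ref{thm:sharp} replaces $k$ by the optimal factor. This factor is smaller whenever $\mu\ne0$ or $a>2$, and it vanishes for $a>1/\alpha$ by \eqref{eq:alpha}. The factor $1/(2B)$ agrees with \cite{hs,hlps}. The dependence on $a$ has no counterpart in their correlation problem, where the marginals are fixed.

Consistency alone needs only $B\to\infty$, $Y\in\R$ and $\E X^2<\infty$. This is a routine consequence of Stone's theorem \cite{stone}. Send $t=\min\{n,\lfloor\sqrt B\rfloor\}$ responses through a scalar quantizer $Q_t$ with range $[-t,t]$ and step $1/t$, which takes $o(B)$ nats. Then apply a universally consistent nearest-neighbor average. By Stone's inequality for the weights, quantization changes the estimate by at most $C\E(X-Q_t(X))^2\to0$ in mean square.

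\subsection{Regression-reconstruction trade-off}
A message of $B=o(n)$ nats can be appended to any reconstruction code without changing its rate or its distortion. The errors of Theorem~\ref{thm:sharp} are therefore available at every point of the Wyner--Ziv curve. This agrees with the absence of a first-order trade-off found in \cite{wei}.

\section{Finite block-length analysis}\label{sec:fbl}
The next two results assume no relation between $n$ and $B$.

\begin{theorem}[Parametric regression]\label{thm:par}
Let $\alpha$ be as in \eqref{eq:alpha}. For all $n\ge1$ and $B\ge1$,
\[
\err(n,B)\asymp e^{-2B/k}+\frac1n+\min\Big\{\frac1B,\ n^{-\alpha}\Big\}.
\]
\end{theorem}

\begin{theorem}[Non-parametric regression]\label{thm:np}
For all $n\ge1$ and $B\ge1$,
\[
\err(n,B)\asymp\min\{n,B\}^{-4/5}.
\]
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:fbl}.
\end{proof}

Let $B^\star(\delta)=\inf\{B:\inf_n\err(n,B)\le\delta\}$ be the message length needed when samples are unlimited. The theorems give its order at once.

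\begin{corollary}[Cost of a given accuracy]
As $\delta\to0$, parametric regression satisfies
\[
B^\star(\delta)=\frac k2\log\frac1\delta+O(1)
\]
if the law of $f_\beta(Y)$ determines $\beta$, and $B^\star(\delta)\asymp1/\delta$ otherwise. Non-parametric regression satisfies $B^\star(\delta)\asymp\delta^{-5/4}$.
\end{corollary}

If $d\ge1$, the pairs $\pm tz$ with $z\in\mu^\perp$ have $\Delta=O(t^3)$, so $\alpha\le1/3$. The order $1/n$ obtained in \cite{wei} then requires $B\ge cn$. The same holds for the non-parametric order $n^{-4/5}$. A positive rate is thus necessary to keep the uncoded speed of convergence.

\section{Examples}\label{sec:ex}
Consider affine regression, $X=\beta_0+\beta_1Y+N$, with $Y$ bounded, centered and of unit variance. Here $d=1$ and
\[
\kappa_1=\sup_{t>0}\ t^2\big(1-\E\tanh(t^2+t\zeta)\big).
\]
Let $q\ge3$ be the least odd integer with $\E Y^q\ne0$, and let $q=\infty$ if $Y$ is symmetric.

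For finite $q$, the first moment gives $|\beta_0-\beta_0'|\le\Delta$. The $q$th central moment gives $|\beta_1^q-\beta_1'^{\,q}|\le C\Delta$, and hence $|\beta_1-\beta_1'|\le C\Delta^{1/q}$. The pairs $(0,\pm t)$ have $\Delta=O(t^q)$, with $\Delta=0$ if $q=\infty$. It follows that $\alpha=1/q$, and that these pairs are $a$-hidden for every $a<q$. Corollary~\ref{cor:steps} and monotonicity then give $\kappa(a)=\kappa_1$ for $2<a<q$. For $B=n^{1/a}$ we obtain
\[
\err(n,B)\sim\frac{\sigma^2}{2B}\quad(1<a<2),\qquad
\err(n,B)\sim\frac{\kappa_1\sigma^2}{2B}\quad(2<a<q),\qquad
\err(n,B)\asymp n^{-1/q}\quad(a>q).
\]
In the last range, $q^{-1}\log n$ nats already achieve the same order.

The numerical example of \cite{wei} is quadratic regression with $Y$ uniform on $[-1,1]$. There $f(Y)$ and $f(-Y)$ have the same law, so $\alpha=0$ and $\err(n,B)\asymp1/\min\{n,B\}$. The constant is $\kappa(a)=2$ for $1<a<2$, and $\kappa(a)=\kappa_2<2$ for $2<a<3$.

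\section{Conclusion}
We determined the order of the minimax generalization error at every block-length and message length. In the parametric case we also found the constant in front of $1/B$ when the message length is a power of the block-length. Below positive rates, the error depends on which regression functions the responses alone can distinguish. We have not determined the constant at the discontinuities of $\kappa$, nor the constants in front of $n^{-\alpha}$ and $\min\{n,B\}^{-4/5}$. Unbounded features also remain open.

\appendices

\section{Preliminary theorems}\label{app:prelim}
We use Le Cam's two-point method, the inequalities of Fano and Pinsker, and the Varshamov--Gilbert bound in their standard forms \cite{tsybakov}. We also use the following published results.

\emph{(P1) Semialgebraic sets} \cite{bcr}. A set defined from real polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. A positive semialgebraic function on $(0,1]$ is asymptotic to $cu^\alpha$ as $u\downarrow0$, for some $c>0$ and rational $\alpha$.

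\emph{(P2) Poisson matching} \cite[Lemma 2 and proof of Theorem 3]{la}. Let $p(u|x)$ be a conditional density, and let $q(u)$ be a density that may depend on the decoder's side information. For every integer $K\ge1$ there is a code with a shared seed and $K$ messages, in which the encoder generates $U\sim p(\cdot|X)$. The decoder recovers $U$ except with probability at most $\E\min\{1,p(U|X)/(Kq(U))\}$.

\emph{(P3) Hypercontractivity} \cite{nelson}. Let $\phi$ be the density of $\gamma$, let $H_j=(-1)^j\nabla^j\phi/\phi$ be the Hermite tensors, and let $\vec Z\sim\gamma$. For $g\in L^2(\gamma)$ and $0\le\rho\le1$,
\[
\sum_{j\ge0}\frac{\rho^{2j}}{j!}\big\|\E[g(\vec Z)H_j(\vec Z)]\big\|^2\le\|g\|^2_{L^{1+\rho^2}(\gamma)} .
\]

\emph{(P4) Moments of Gaussian chaos} \cite{latala}, \cite[Theorem 1.3]{aw}. For a symmetric $j$-tensor $S$, let $\|S\|_{\rm op}$ be the maximum of $\langle S,u_1\otimes\dots\otimes u_j\rangle$ over unit vectors. For $p\ge2$,
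\[
\|\langle S,H_j(\vec Z)\rangle\|_{L^p}\le C_j\big(p^{j/2}\|S\|_{\rm op}+p^{(j-1)/2}\|S\|\big),
\]
where $C_j$ depends only on $j$. This is the cited bound, with every partition norm other than $\|S\|_{\rm op}$ bounded by $\|S\|$.

\emph{(P5) Talagrand's inequality} \cite{ov}. If a law $P$ on $\R^n$ has density $e^{-W}$ with $\nabla^2W\succeq c_0I_n$, $c_0>0$, then $W_2^2(Q,P)\le2D(Q\|P)/c_0$ for every law $Q$. Here $W_2$ is the quadratic Wasserstein distance.

\section{Reduction to a bilinear model}\label{app:bilinear}

\subsection{Control of all moments}
\begin{lemma}\label{lem:moments}
There is $C_0\ge1$ such that $|m_j(\beta)-m_j(\beta')|\le C_0^j\,\Delta(\beta,\beta')$ for all $j\ge1$ and $\beta,\beta'\in\Theta$.
\end{lemma}
\begin{proof}
Write $x=(\beta,\beta')$ and $p_j(x)=m_j(\beta)-m_j(\beta')$. Let $g_1,\dots,g_s$ be a monic Gr\"obner basis, in lexicographic order, of the ideal generated by $p_1,\dots,p_J$ \cite{clo}. On $\Theta^2$ we have $|g_l|\le C\Delta$.

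For weights $w_1,\dots,w_{2k}\ge\max\{1,L\}$, give polynomials the norm $|\sum_ec_ex^e|_w=\sum_e|c_e|w^e$. Choose $w_1\gg\dots\gg w_{2k}\gg1$ so that the non-leading part of each $g_l$ has at most half the norm of its leading monomial.

The division algorithm reduces $p_j$ to zero. Each step subtracts a polynomial $c\,x^eg_l$ that cancels the current leading term. By the choice of weights, this lowers the norm by at least $\frac12|c|w^e$. Hence $p_j=\sum_la_lg_l$ with $\sum_l|a_l|_w\le2|p_j|_w$. On $\Theta^2$ we have $|a_l(x)|\le|a_l|_w$. Finally $|p_j|_w\le2(w_1\sum_i\|h_i\|_\infty)^j$.
\end{proof}

\subsection{Splitting the noise}
Fix $\tau\in(0,1)$ and $\beta\in\Theta$. Realize one sample of the model $\beta$ as
\[
V=f_\beta(Y)+\sqrt\tau\,N',\qquad X=V+\sqrt{1-\tau}\,Z,
\]
where $N'$ and $Z$ are standard Gaussian and $Y,N',Z$ are independent. Let $P$ be the law of $(Y,V,Z)$. Put $T=\log n$ and $\bar Z=Z\,\mathbf 1\{|Z|\le T\}$.

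\begin{lemma}\label{lem:bilinear}
There are $c,C,n_0$ with the following property. Let $n\ge n_0$, $\beta'\in\Theta$ and $\|\beta'-\beta\|\,T\le c$, and put $g=f_{\beta'}-f_\beta$. Then there is a function $\psi(v,y)$ such that:
\begin{enumerate}
\item $\E_P[\psi(V,Y)\mid V]=0$ and $|\psi|\le C\|\beta'-\beta\|\le1/(2T)$.
\item For $|v|\le T$, uniformly,
\[
\sqrt{1-\tau}\,\psi(v,y)=g(y)-\E_P[g(Y)\mid V=v]+O(\|\beta'-\beta\|^2T).
\]
\item The measure $Q=(1+\bar Z\psi(V,Y))P$ is a probability. Under $Q^{\otimes n}$, the law of $(\vec X,\vec Y)$ is within total variation $C\sqrt n\,\Delta(\beta,\beta')+1/n$ of its law in the model $\beta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f_\beta$ and define
\[
\psi_0(v,y)=\frac1{\sqrt{1-\tau}\,\phi_\tau(v-f(y))}\int_{f(y)}^{f(y)+g(y)}\phi_\tau(v-u)\,du .
\]
Under the signed measure $Z\psi_0(V,Y)P$, the density of $X$ given $Y=y$ is
\[
\int\Big(\int_{f(y)}^{f(y)+g(y)}\phi_\tau(v-u)\,du\Big)\,\partial_v\phi_{1-\tau}(x-v)\,dv
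=\phi_1(x-f(y)-g(y))-\phi_1(x-f(y)),
\]
by integration by parts. The $(X,Y)$-marginal of $(1+Z\psi_0)P$ is therefore exactly the model $\beta'$.

Let $\bar\psi(v)=\E_P[\psi_0(V,Y)\mid V=v]$, and let $p_V$ be the density of $V$. Expanding $\phi_\tau(v-u)=\sum_ja_j(v)u^j$ gives
\[
\sqrt{1-\tau}\;p_V(v)\,\bar\psi(v)=\sum_{j\ge0}a_j(v)\,\frac{m_{j+1}(\beta')-m_{j+1}(\beta)}{j+1}.
\]
Cauchy's estimate on the circle $|u|=2C_0$ yields $|a_j(v)|\le(2C_0)^{-j}\phi_\tau(v)e^{C(1+|v|)}$. Since $f$ is bounded, $p_V(v)\ge\phi_\tau(v)e^{-C(1+|v|)}$. By Lemma~\ref{lem:moments}, $|\bar\psi(v)|\le C\Delta e^{C|v|}$, and so
\begin{equation}\label{eq:psibar}
\E_P[\bar\psi(V)^2]\le C\Delta^2 .
\end{equation}

Set $\psi=(\psi_0-\bar\psi)\mathbf 1\{|v|\le T\}$. We have
\[
\sqrt{1-\tau}\,\psi_0(v,y)=\int_0^{g(y)}\exp\Big(\frac{u(v-f(y))}\tau-\frac{u^2}{2\tau}\Big)du ,
\]
which equals $g(y)+O(\|\beta'-\beta\|^2T)$ for $|v|\le T$. This proves the first two claims, for $c$ small enough. It also shows that $Q$ and $Q'=(1+\bar Z\psi_0\mathbf 1\{|V|\le T\})P$ are probabilities with densities at least $1/2$.

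The same formula gives $|\psi_0|\le Ce^{C|v|}$ for all $v$. Since $V$ and $Z$ have Gaussian tails, $Q'$ is within total variation $Ce^{-cT^2}\le n^{-2}$ of $(1+Z\psi_0)P$. By \eqref{eq:psibar},
\[
D(Q'\|Q)\le\chi^2(Q'\|Q)\le2\E_P[\bar\psi(V)^2]\le C\Delta^2.
\]
Taking $n$-fold products and applying Pinsker's inequality proves the third claim.
\end{proof}

\subsection{The likelihood given a message}
The pair $(V,Z)$ has the same law under $Q$ as under $P$. We reveal to the decoder the sequence $\vec V$ and whether $\vec Z\in[-T,T]^n$. The latter event has probability tending to one. Given $\vec V$ and the seed, the message is a function of $\vec Z$. It splits the cube into at most $e^B$ \emph{cells}, whose probabilities do not depend on $\psi$. For any $b$, the cells with $\gamma(A)<e^{-b}$ have total probability at most $e^{B-b}$.

Fix a cell $A$ with $\gamma(A)\ge e^{-b}$. Let $\E_A$ be the expectation over $\vec Z\sim\gamma(\cdot\mid A)$. Let $\E_0$ be the expectation over $\vec Y$ under the reference law $\bigotimes_iP_{Y|V=V_i}$. Under $Q^{\otimes n}$, the conditional density of $\vec Y$ with respect to this reference law is
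\begin{equation}\label{eq:lik}
\Lambda=\E_A\prod_{i=1}^n(1+Z_i\psi_i),\qquad\psi_i=\psi(V_i,Y_i).
\end{equation}

Put $M_j=\E_A[H_j(\vec Z)]$. For distinct indices, $M_j(i_1,\dots,i_j)=\E_A[Z_{i_1}\cdots Z_{i_j}]$. These are the coefficients of the multilinear polynomial \eqref{eq:lik}. Applying (P3) to $\mathbf 1_A/\gamma(A)$ gives
\begin{equation}\label{eq:hyper}
\sum_{j\ge0}\frac{\rho^{2j}}{j!}\|M_j\|^2\le e^{2\rho^2b},\qquad0\le\rho\le1 .
\end{equation}
Under $\E_0$ the $\psi_i$ are independent and centered. Hence, if $|\psi_i|\le\rho$, any symmetric tensors $S_j$ satisfy
\begin{equation}\label{eq:multi}
\E_0\Big(\sum_{j\ge1}\sum_{i_1<\dots<i_j}S_j(i_1,\dots,i_j)\psi_{i_1}\cdots\psi_{i_j}\Big)^2\le\sum_{j\ge1}\frac{\rho^{2j}}{j!}\|S_j\|^2 .
\end{equation}
In particular, for $|\psi_i|\le\rho\le1$,
\begin{equation}\label{eq:chi}
\E_0(\Lambda-1)^2\le e^{2\rho^2b}-1 .
\end{equation}

\section{Converse part of Theorem~\ref{thm:sharp}}\label{app:converse}

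\subsection{The structure of a cell}
\begin{lemma}\label{lem:structure}
For every integer $D\ge1$ and every $\eta\in(0,1)$ there are $K$ and $b_0$, independent of $n$, with the following property. Let $b\ge b_0$ and $\gamma(A)\ge e^{-b}$. Then there is an orthogonal projection $\Pi$ of rank at most $K$ such that $\vec w=\Pi\vec Z\;\mathbf 1\{\|\Pi\vec Z\|^2\le2(1+\eta)b\}$ satisfies
\[
\|M_j-\E_A[\vec w^{\otimes j}]\|\le\eta\,b^{j/2},\qquad1\le j\le D .
\]
\end{lemma}

\begin{proof}
For every function $F$,
\begin{equation}\label{eq:holder}
(\E_A|F|^b)^{1/b}\le e\,\|F\|_{L^b(\gamma)} .
\end{equation}
Start with $\Pi=0$. Suppose that for some $j\le D$ the tensor $S=M_j-\Pi^{\otimes j}M_j$ has $\|S\|>\eta b^{j/2}/2$. By \eqref{eq:holder} and (P4),
\[
\|S\|^2=\langle S,M_j\rangle\le eC_j\big(b^{j/2}\|S\|_{\rm op}+b^{(j-1)/2}\|S\|\big).
\]
For large $b$ the second term is at most $\|S\|^2/2$. Thus $\|S\|_{\rm op}\ge\eta^2b^{j/2}/(8eC_j)$. Add to the range of $\Pi$ the $j$ unit vectors that attain $\|S\|_{\rm op}$, and call the new projection $\Pi'$. Then
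\[
\|\Pi'^{\otimes j}M_j\|^2-\|\Pi^{\otimes j}M_j\|^2=\|\Pi'^{\otimes j}S\|^2\ge\|S\|_{\rm op}^2 .
\]
Each step therefore increases $\sum_{j\le D}b^{-j}\|\Pi^{\otimes j}M_j\|^2$ by at least a positive amount that depends only on $D$ and $\eta$. Taking $\rho^2=1/b$ in \eqref{eq:hyper} bounds this sum by $e^2D!$. The procedure stops at a rank $K$ bounded in terms of $D$ and $\eta$, and then
\[
\|M_j-\Pi^{\otimes j}M_j\|\le\eta b^{j/2}/2,\qquad j\le D .
\]

The difference $\Pi^{\otimes j}H_j(\vec Z)-(\Pi\vec Z)^{\otimes j}$ is a signed sum of boundedly many tensor products. Each has $i\ge1$ factors $\Pi$, of norm at most $\sqrt K$, and $j-2i$ factors $\Pi\vec Z$. By \eqref{eq:holder}, $\E_A\|\Pi\vec Z\|^p\le Cb^{p/2}$ for $p\le2D$ and large $b$. The $\E_A$-mean of the difference thus has norm $O(b^{j/2-1})$.

Finally, the truncation removes an event of conditional probability at most
\[
e^b\,\mathbb P[\chi^2_K>2(1+\eta)b]\longrightarrow0.
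\]
By the Cauchy--Schwarz inequality, it changes $\E_A(\Pi\vec Z)^{\otimes j}$ by $o(b^{j/2})$.
\end{proof}

\subsection{Choice of the hypotheses}
Fix a rational $a'>a$, an $a'$-hidden tuple $(z_1,\dots,z_r)$, and a law $\pi=(\pi_l)$ on it. By translation we take $z_1=0$. It suffices to show that $\liminf2B\,\err(n,B)\ge\mmse(\pi)$.

For $\nu>0$, consider the set of $u\in(0,1)$ for which there are $\beta_1,\dots,\beta_r\in\Theta$ with
\[
\|(\beta_l-\beta_1)/u-z_l\|\le\nu,\qquad\Delta(\beta_l,\beta_1)\le u^{a'},\qquad 1\le l\le r.
\]
This set is semialgebraic and accumulates at zero, so it contains an interval $(0,u_\nu)$. The points $\beta_l(u)$ in the definition of a hidden tuple can therefore be chosen for all small $u$.

Put $\eps=(2B)^{-1/2}$, fix $\vartheta\in(a/a',1)$, and define $\beta_l=\eps^{1-\vartheta}\beta_l(\eps^\vartheta)$. By \eqref{eq:scale} and $n^{-1/2}=\eps^{a+o(1)}$,
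\begin{equation}\label{eq:hyp}
(\beta_l-\beta_1)/\eps\to z_l,\qquad\sqrt n\,\Delta(\beta_l,\beta_1)\to0,\qquad\|\beta_1\|\,T\to0 .
\end{equation}

Fix $\tau$, and apply Lemma~\ref{lem:bilinear} with $\beta=\beta_1$ and $\beta'=\beta_l$. This gives $\psi_l$ and $Q_l$, with $|\psi_l|\le\rho:=C\eps$. Given any code, project $(\hat\beta-\beta_1)/\eps$ on the convex hull of the $z_l$. This does not increase the distance to any $z_l$, and it makes the loss bounded. By \eqref{eq:hyp} and Lemma~\ref{lem:bilinear}, it remains to bound from below the Bayes risk for estimating $z_l$ when $l\sim\pi$ and the data follow $Q_l^{\otimes n}$.

For $|v|\le T$, the density of $P_{Y|V=v}$ with respect to $P_Y$ is $1+O(\|\beta_1\|T)=1+o(1)$. Also $|\E f_{\beta_l-\beta_1}(Y)|\le\Delta(\beta_l,\beta_1)=o(\eps)$. The second claim of Lemma~\ref{lem:bilinear} then gives, uniformly in $|v|\le T$,
\begin{equation}\label{eq:cov}
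\E_P[\psi_l\psi_{l'}\mid V=v]=\frac{\eps^2}{1-\tau}\big(z_l^Tz_{l'}+o(1)\big).
\end{equation}

\subsection{Comparison with a Gaussian observation}
Take $b=B+\sqrt B$, so that $\rho^2b$ is bounded. With probability tending to one, all $|V_i|\le T$ and $\vec Z$ lies in a cell $A$ with $\gamma(A)\ge e^{-b}$. Condition on the seed, on such a $\vec V$ and on such a cell. These carry no information about $l$. Write $\psi_{li}=\psi_l(V_i,Y_i)$, and let $\Lambda_l$ be the likelihood \eqref{eq:lik}. The conditional Bayes risk is
\[
\E_0\Psi(\Lambda_1,\dots,\Lambda_r),\qquad\Psi(\lambda)=\min_{x\in\mathrm{conv}\{z_l\}}\sum_l\pi_l\lambda_l\|z_l-x\|^2 .
\]
The function $\Psi$ is non-negative, concave and Lipschitz on $\R_+^r$.

Fix $D$ and $\eta$, and take $\Pi$ and $\vec w$ from Lemma~\ref{lem:structure}. Let $\mathcal I=\{i:\|\Pi e_i\|>b^{-1/8}\}$, where the $e_i$ are the coordinate vectors. Then $|\mathcal I|\le Kb^{1/4}$, and $|w_i|\le2b^{3/8}$ for $i\notin\mathcal I$. Define
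\[
\Lambda_l'=\E_A\prod_{i\notin\mathcal I}(1+Z_i\psi_{li}),\qquad
\Lambda_l''=\E_A\prod_{i\notin\mathcal I}(1+w_i\psi_{li}).
\]
For large $B$, all factors are probability densities. Since $T=O(\log B)$,
\[
\E_0|\Lambda_l-\Lambda_l'|\le|\mathcal I|\,T\rho\to0 .
\]
Next apply \eqref{eq:multi} with $S_j=M_j-\E_A\vec w^{\otimes j}$, setting $\psi_i=0$ on $\mathcal I$. For $j\le D$ use Lemma~\ref{lem:structure}. For $j>D$ use \eqref{eq:hyper} at $2\rho$, together with $\|\vec w\|^2\le4b$. This gives
\[
\E_0(\Lambda_l'-\Lambda_l'')^2\le\eta^2e^{\rho^2b}+2\cdot4^{-D}\big(e^{8\rho^2b}+e^{16\rho^2b}\big).
\]
By the Lipschitz property of $\Psi$ and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E_0\Psi\big((\Lambda_l)_l\big)\ge\E_A\E_0\Psi\Big(\Big(\prod_{i\notin\mathcal I}(1+w_i\psi_{li})\Big)_l\Big)-C(\eta+2^{-D})-o(1),
\end{equation}
where $C$ does not depend on $D$ or $\eta$.

Now fix $\vec w$. The vectors $(w_i\psi_{li})_l$, $i\notin\mathcal I$, are independent, centered and uniformly $O(b^{-1/8})$. By \eqref{eq:cov}, their covariances sum to $s\,z_l^Tz_{l'}+o(1)$, where
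\[
s=\frac{\eps^2}{1-\tau}\sum_{i\notin\mathcal I}w_i^2\le\frac{1+\eta}{1-\tau}+o(1).
\]
Consider any sequence of choices of $(\vec V,A,\vec w)$ along which $s$ converges. The sums $\sum_{i\notin\mathcal I}(w_i\psi_{li})^2$ have vanishing variance. By the central limit theorem and the expansion of $\log(1+x)$, the products in \eqref{eq:jensen} converge jointly in law to
\[
\exp\big(\sqrt s\,z_l^T\zeta-s\|z_l\|^2/2\big),\qquad1\le l\le r .
\]
These are the likelihood ratios of the observation $\sqrt s\,z_l+\zeta$, so the mean of $\Psi$ at the limit is $\mmse(\pi,s)$. Every sequence of choices has such a subsequence. By Fatou's lemma, the inner expectation in \eqref{eq:jensen} is therefore at least $\mmse(\pi,\frac{1+\eta}{1-\tau})-o(1)$, uniformly. Hence
\[
\liminf2B\,\err(n,B)\ge\mmse\Big(\pi,\frac{1+\eta}{1-\tau}\Big)-C(\eta+2^{-D}).
\]
Letting $D\to\infty$ and $\eta\to0$, and then $\tau\to0$, completes the proof.

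\section{Proof of Corollary~\ref{cor:steps}}\label{app:cor}
We have $m_1(\beta)=\mu^T\beta$ and $m_2(\beta)=\|\beta\|^2$. For $a>1$, the constraint on $m_1$ places every $a$-hidden tuple in a translate of $\mu^\perp$. Thus $\kappa(a)\le d$. For $a<2$, every tuple in $\mu^\perp$ is $a$-hidden, since the points $\beta_l=\eps z_l$ have $\Delta=O(\eps^2)$. Discretized Gaussian priors of large variance then give $\kappa(a)=d$.

Let $2<a<3$. A tuple on a centered sphere of $\mu^\perp$ is $a$-hidden, since $\beta_l=\eps z_l$ now gives $\Delta=O(\eps^3)$. Discretizing the uniform law shows that $\kappa(a)\ge\kappa_d$.

Conversely, take an $a$-hidden tuple, and let $\beta_l^\perp$ be the projection of $\beta_l(\eps)$ on $\mu^\perp$. The constraints on $m_1$ and $m_2$ show that the numbers $\|\beta_l^\perp/\eps\|^2$ differ by $O(\eps^{a-2})$. The tuple is therefore a limit of translates of tuples on spheres of $\mu^\perp$. On a sphere, the Bayes rule for the uniform prior has constant risk, so no prior has a larger Bayes risk. By continuity, $\kappa(a)\le\kappa_d$.

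On the sphere of radius $t$, linear shrinkage has risk $dt^2/(d+t^2)$. Radial projection has error at most $2\|\zeta\|$, and its risk tends to $d-1$ as $t\to\infty$ by dominated convergence. Together these give $\kappa_d<d$.

\section{Proof of Theorems~\ref{thm:par} and~\ref{thm:np}}\label{app:fbl}

\subsection{An information bound for small functions}
\begin{lemma}\label{lem:small}
If $|f|\le\delta<1$, then every $(n,B)$ code satisfies $I(M;\vec Y)\le\delta^2B/(1-\delta^2)$, for each value of the seed.
\end{lemma}
\begin{proof}
The law $K_x$ of $Y$ given $X=x$ is proportional to $e^{xf-f^2/2}P_Y$. This is an exponential family whose statistic has variance at most $\delta^2$. Hence $D(K_x\|K_{x'})\le\delta^2(x-x')^2/2$, and the density of $X$ satisfies
\[
-(\log p_X)''(x)=1-\mathrm{Var}(f(Y)\mid X=x)\ge1-\delta^2.
\]
By joint convexity of relative entropy and (P5),
\[
D(P_{\vec Y|M=m}\|P_{\vec Y})\le\frac{\delta^2}2W_2^2(P_{\vec X|M=m},P_{\vec X})\le\frac{\delta^2}{1-\delta^2}D(P_{\vec X|M=m}\|P_{\vec X}).
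\]
Average over $m$ and use $I(M;\vec X)\le B$.
\end{proof}

\subsection{Parametric regression}
The sign encoder with $n_1=\min\{n,\lfloor B\rfloor\}$ gives $\err\le C(1/n+1/B)$.

Alternatively, the encoder finds $\check\beta\in\Theta$ minimizing $\max_{j\le J}|m_j(\check\beta)-\hat m_j|$. Then $\Delta(\check\beta,\beta)\le2\max_{j\le J}|\hat m_j-m_j(\beta)|$. By \eqref{eq:alpha}, \eqref{eq:mom} and Jensen's inequality, $\E\|\check\beta-\beta\|^2\le Cn^{-\alpha}$. The encoder sends the nearest point of a $Ce^{-B/k}$-net of $\Theta$, which gives $\err\le C(n^{-\alpha}+e^{-2B/k})$. The better of the two schemes proves the upper bound.

For the converse we treat the three terms separately. First let $\beta$ be uniform on $\Theta$. It is independent of $\vec Y$ and the seed, and given these the decoder has at most $e^B$ outputs. Balls of radius $L(2e^B)^{-1/k}$ around the outputs cover at most half of $\Theta$. Thus $\err\ge ce^{-2B/k}$.

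Next, the uncoded laws under $\beta$ and $\beta'$ have relative entropy $n\|\beta-\beta'\|^2/2$. The two-point method gives $\err\ge c/n$. It remains to prove $\err\ge c\min\{1/B,n^{-\alpha}\}$, and we may now assume that $n$ is large.

Suppose that $\alpha=0$. Take $\beta\ne\beta'$ with $\Delta(\beta,\beta')=0$, and let $t=c_1/\sqrt B$. The message has the same law $P_M$ under $t\beta$ and $t\beta'$. For small $c_1$, Lemma~\ref{lem:small} and Pinsker's inequality place both laws of $(M,\vec Y)$ within total variation $1/4$ of $P_M\times P_{\vec Y}$, for each seed. The two-point method gives $\err\ge c/B$.

Suppose that $\alpha>0$, and fix a small $c_1$. By \eqref{eq:alpha} and \eqref{eq:scale}, for every small enough $c_2$ there are $\beta,\beta'\in\Theta$ with
\[
\Delta(\beta,\beta')\le c_1/\sqrt n,\qquad\|\beta-\beta'\|^2=c_2\min\{1/B,n^{-\alpha}\}.
\]
Since $\|\beta-\beta'\|\log n\to0$, Lemma~\ref{lem:bilinear} applies with $\tau=1/2$. Use \eqref{eq:chi} with $b=B+3$. The two laws of the decoder's observations are at total variation distance at most
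\[
Cc_1+\frac1n+\big(1-\gamma([-T,T]^n)\big)+e^{-3}+\frac12\sqrt{e^{Cc_2}-1}.
\]
This is below $1/2$ for small $c_1,c_2$ and large $n$. The two-point method completes the proof of Theorem~\ref{thm:par}.

\subsection{Non-parametric regression}
The encoder sends $n_1=\min\{n,\lfloor B\rfloor\}$ signs. Their regression function $2\Phi(f)-1$ has a bounded second derivative. Consider the functions that are linear on each of $K$ equal subintervals, and take a basis of this space that is orthonormal in $L^2(P_Y)$. Estimate the $2K$ coefficients by empirical averages. The squared bias is at most $CK^{-4}$, and the variance is at most $2K/n_1$. Clip the estimate to the image of $[-L,L]$ under $2\Phi-1$, and apply the inverse of this map, which is Lipschitz there. Taking $K=\lceil n_1^{1/5}\rceil$ proves the upper bound.

For the converse, let $F_Y$ be the distribution function of $Y$, which is twice continuously differentiable. Let $\varphi\ne0$ be smooth, supported in $(0,1)$ and odd about $1/2$. For $\theta\in\{-1,1\}^K$, define
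\[
f_\theta(y)=c_1K^{-2}\sum_{j=1}^K\theta_j\,\varphi\big(KF_Y(y)-j+1\big).
\]
For small $c_1$, these functions belong to $\mathcal F$ and satisfy $|f_\theta|\le K^{-2}/2$. Since $F_Y(Y)$ is uniform, the law of $f_\theta(Y)$ does not depend on $\theta$, and neither does the law of $M$.

By the Varshamov--Gilbert bound, there are $e^{cK}$ patterns whose functions are at pairwise squared distance at least $cK^{-4}$. Let $\theta$ be uniform on them. Comparing with $P_M\times P_{\vec Y}$ and using Lemma~\ref{lem:small} gives $I(\theta;M,\vec Y)\le CK^{-4}B$, for each seed. Comparing the uncoded data with the model $f=0$ gives $I(\theta;M,\vec Y)\le CK^{-4}n$. Take $K=\lceil C_1\min\{n,B\}^{1/5}\rceil$ with $C_1$ large. Fano's inequality then yields $\err(n,B)\ge cK^{-4}$, which proves Theorem~\ref{thm:np}.

\begin{thebibliography}{99}
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
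\bibitem{wei} J. Wei, E. Dupraz, and P. Mary, ``Distributed source coding for parametric and non-parametric regression,'' arXiv:2404.18688, 2024.
\bibitem{raginsky} M. Raginsky, ``Learning from compressed observations,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.
\bibitem{weipoly} J. Wei, P. Mary, and E. Dupraz, ``Rate-loss regions for polynomial regression with side information,'' arXiv:2407.06591, 2024.
\bibitem{kr} A. Kipnis and G. Reeves, ``Gaussian approximation of quantization error for estimation from compressed data,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{zb} Z. Zhang and T. Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{ha} T. S. Han and S. Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{hs} U. Hadar and O. Shayevitz, ``Distributed estimation of Gaussian correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
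\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{rahmani} M. R. Rahmani, M. H. Yassaee, M. A. Maddah-Ali, and M. R. Aref, ``Fundamental limits of distributed covariance matrix estimation under communication constraints,'' in \emph{Proc. ICML}, 2024.
\bibitem{tanhan} J. Y. Tan and G. Han, ``Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model,'' arXiv:2606.07124, 2026.
\bibitem{liu} J. Liu, ``A few interactions improve distributed nonparametric estimation, optimally,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{bs} M. Belkin and K. Sinha, ``Polynomial learning of distribution families,'' in \emph{Proc. IEEE FOCS}, 2010.
\bibitem{wy} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol. 48, 2020.
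\bibitem{rw} P. Rigollet and J. Weed, ``Uncoupled isotonic regression via minimum Wasserstein deconvolution,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{st} K. R. Sahasranand and H. Tyagi, ``Communication complexity of distributed high dimensional correlation testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{hlps2} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Error exponents in distributed hypothesis testing of correlations,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{fk} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, 1999.
\bibitem{eldan} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
\bibitem{stone} C. J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol. 5, 1977.
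\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021. Numbering as in arXiv:1812.03616.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{latala} R. Lata{\l}a, ``Estimates of moments and tails of Gaussian chaoses,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{aw} R. Adamczak and P. Wolff, ``Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order,'' \emph{Probab. Theory Related Fields}, vol. 162, 2015.
\bibitem{ov} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, 2000.
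\bibitem{clo} D. Cox, J. Little, and D. O'Shea, \emph{Ideals, Varieties, and Algorithms}, 4th ed. Springer, 2015.
\end{thebibliography}

\end{document}
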